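# Frozen Interactions: A Short Proof that Paired KernelSHAP Equals 2-PolySHAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values are a standard way to attribute a prediction to input features, and KernelSHAP estimates them by fitting a linear function to sampled coalitions. Fumagalli, Witter and Musco showed that, if each coalition is sampled with its complement, fitting a quadratic instead (2-PolySHAP) gives identical estimates. The existing proofs use projection matrices or an even–odd decomposition of the regression problem.

We give a proof from two elementary identities. Freeze the pair coefficients at arbitrary values. The quadratic then differs from the linear function given by its own Shapley values by a fixed graph cut, and on paired samples this cut changes the loss by a constant.

The argument needs no rank assumption, and it shows that the equivalence holds *however the pair coefficients are chosen*. The same freezing step also proves that PolySHAP is consistent.

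## 1 Introduction

Many explanation methods treat the features $D=\{1,\dots,d\}$ of a model as players in a game $\nu:2^D\to\mathbb R$ and report its Shapley values (Shapley, 1953). These depend on all $2^d$ coalitions, so they are usually estimated. KernelSHAP (Lundberg & Lee, 2017) fits a linear function to a sample of coalitions and returns the coefficients. PolySHAP (Fumagalli et al., 2026a) fits a polynomial and divides each coefficient equally among the players in its monomial.

Both are commonly run with *paired sampling*, where a coalition is always evaluated along with its complement (Covert & Lee, 2021). Fumagalli et al. (2026a, Theorem 5.1) proved that pairing makes KernelSHAP and second-order PolySHAP agree on every game. Their proof writes out the constrained least squares solutions and compares Gram matrices entry by entry. A later proof, the simplest we know of, splits the game, the function class and the constraints into odd and even parts (Fumagalli et al., 2026b).

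In this work, we use a smaller observation: *only the singleton coefficients need to be optimal*. Once the pair coefficients are frozen, the 2-PolySHAP objective, written in terms of the algorithm's output, is the KernelSHAP objective plus a constant. To check this, one expands two squares.

**Contributions.**

- We give an elementary, self-contained proof that paired KernelSHAP equals paired 2-PolySHAP (Theorem 5.1). It covers rank-deficient samples, any subset of the pairs, and arbitrary values of the pair coefficients.
- We also give short proofs of two related known results: the consistency of PolySHAP (Theorem 4.1) and the equivalence of orders $k$ and $k+1$ for odd $k$ (Theorem 5.2).

## 2 Related Work

**Paired Sampling.** Mayer & Wüthrich (2025) showed that paired KernelSHAP is exact on quadratic games. Fumagalli et al. (2026a) obtained the equivalence with 2-PolySHAP for all games and conjectured an analogue for every odd order. The closest work to ours is Fumagalli et al. (2026b), who proved the conjecture by decoupling the regression into an odd and an even problem. Related reductions to the odd part hold for unbiased estimators (Li et al., 2026) and Gaussian process surrogates (Rundel et al., 2026).

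**Graph Games.** A quadratic game is a game on an edge-weighted graph. Deng & Papadimitriou (1994) related the Shapley value of such a game to the cuts of the graph, and our first identity is their relation. An equivalent formula underlies the result of Mayer & Wüthrich (2025).

**Regression and Experimental Design.** Paired samples are fold-over designs, which have long been used to separate main effects from two-factor interactions (Box & Wilson, 1951; Box & Hunter, 1961). Uribarri & Matakos (2026) discuss the links between such designs and Shapley values. Solving for one block of coefficients given another is standard in partitioned regression (Frisch & Waugh, 1933). Our contribution is to combine these classical ideas into a direct proof for the constrained PolySHAP problem.

## 3 Preliminaries on Shapley Values and PolySHAP

**Notation.** Throughout, $d\ge2$, $\nu(\emptyset)=0$ and $\bar S:=D\setminus S$. We identify $\boldsymbol\phi\in\mathbb R^d$ with the linear game $\phi(S):=\sum_{i\in S}\phi_i$, and call it *efficient* if $\phi(D)=\nu(D)$.

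**Samples.** Let $\mu(S):=\binom{d-2}{|S|-1}^{-1}$ for $0<|S|<d$, and $\mu(S):=0$ otherwise. Each draw of a coalition $S$ from a distribution $p$ receives weight $\mu(S)/p(S)$. We write $w(S)\ge0$ for the total weight of $S$ in the sample. The loss of a surrogate $g:2^D\to\mathbb R$ is

$$
L(g):=\sum_{S\subseteq D}w(S)\,\big(\nu(S)-g(S)\big)^2 .
$$

The sample is **paired** if $w(S)=w(\bar S)$ for all $S$. This is the setting of Fumagalli et al. (2026a), whose proof also uses that the two members of a pair have equal weight.

**PolySHAP.** An *interaction frontier* $\mathcal I$ is a family of subsets of $D$, each of size at least two. A coefficient vector $\boldsymbol a\in\mathbb R^{d+|\mathcal I|}$ defines the surrogate

$$
g_{\boldsymbol a}(S):=\sum_{i\in S}a_i+\sum_{T\in\mathcal I:\,T\subseteq S}a_T .
$$

We call $\boldsymbol a$ *feasible* if $g_{\boldsymbol a}(D)=\nu(D)$, and a *solution* if it minimizes $L(g_{\boldsymbol a})$ among feasible vectors. Solutions exist, since this is a least squares problem on a nonempty affine space. The **output** of $\boldsymbol a$ is the vector $\boldsymbol\phi\in\mathbb R^d$ with

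$$
\phi_i:=a_i+\sum_{T\in\mathcal I:\,i\in T}\frac{a_T}{|T|}. \tag{1}
$$

The method $k$-PolySHAP uses the frontier $\mathcal I_{\le k}:=\{T:2\le|T|\le k\}$. KernelSHAP is the case $\mathcal I=\emptyset$, so it minimizes $L(\phi)$ over efficient $\boldsymbol\phi$. The *design matrix* has a row for each sampled $S$ and a column for each singleton or member $T$ of $\mathcal I$, with entries $\sqrt{\mu(S)/p(S)}\cdot\mathbb 1[T\subseteq S]$.

**Shapley Values.** The Shapley values of a game $f$ are

$$
\phi^{\mathrm{SV}}_i[f]:=\frac1d\sum_{S\subseteq D\setminus\{i\}}\frac{f(S\cup\{i\})-f(S)}{\binom{d-1}{|S|}}. \tag{2}
$$

We recall two classical facts. Neither is needed for Theorem 5.1.

- **(F1)** The map $\boldsymbol\phi^{\mathrm{SV}}$ is linear. For $T\neq\emptyset$, the game $u_T(S):=\mathbb 1[T\subseteq S]$ has $\phi_i^{\mathrm{SV}}[u_T]=\mathbb 1[i\in T]/|T|$ (Shapley, 1953). Hence the output (1) equals $\boldsymbol\phi^{\mathrm{SV}}[g_{\boldsymbol a}]$.
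- **(F2)** If $w=\mu$, then the unique KernelSHAP solution for any game $f$ with $f(\emptyset)=0$ is $\boldsymbol\phi^{\mathrm{SV}}[f]$ (Charnes et al., 1988). Fumagalli et al. (2026a) take this as the definition.

## 4 Freezing the Interactions

To *freeze* the interactions is to fix the coefficients $a_T$, $T\in\mathcal I$, and minimize over $a_1,\dots,a_d$ alone, subject to feasibility. A PolySHAP solution remains optimal when its interactions are frozen, because freezing only removes competitors. This already gives consistency.

**Theorem 4.1 (Consistency; Fumagalli et al., 2026a, Theorem 4.3).** *If $w=\mu$, then for any frontier $\mathcal I$, every PolySHAP solution has output $\boldsymbol\phi^{\mathrm{SV}}[\nu]$.*

The proof is in Appendix A.1.

## 5 Paired Sampling Makes Pair Coefficients Irrelevant

We now apply the same step to a finite sample.

**Theorem 5.1 (Paired KernelSHAP Equals Paired 2-PolySHAP).** *Let the sample be paired and let $\mathcal I\subseteq\mathcal I_{\le2}$. Freeze the pair coefficients at arbitrary values. Then a feasible vector with these pair coefficients is optimal for the frozen problem if and only if its output is a KernelSHAP solution.*

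*In particular, the output of every 2-PolySHAP solution is a KernelSHAP solution. If the design matrix of 2-PolySHAP has full column rank, both estimates are unique and they are equal.*

The last sentence is Theorem 5.1 of Fumagalli et al. (2026a). In words, a quadratic surrogate is the linear game of its output minus a cut, and a cut has the same value on $S$ and $\bar S$. Efficiency fixes the sum of the two linear residuals on this pair. Shifting both residuals by the same fixed amount therefore adds a constant to the sum of their squares. Appendix A.2 gives the complete proof.

**Comparison with Prior Proofs.** All three proofs exploit the symmetry between $S$ and $\bar S$. They differ in what else they require.

| Proof | Ingredients |
|---|---|
| Fumagalli et al. (2026a) | A projection lemma; a pseudoinverse formula for the constrained solution; two entrywise computations with Gram matrices |
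| Fumagalli et al. (2026b) | Shapley values depend only on the odd part; the monomial and Fourier bases span the same class; the constrained regression decouples into odd and even problems; raising the order changes only the even problem |
| This work | Identities (3) and (4) in Appendix A.2 |

Our proof decomposes neither the game nor the function class. It uses no change to the Fourier basis, no normal equations, and no property of the Shapley value.

**Generalizing Prior Work.** Because the frozen values are arbitrary, the output is unchanged by any penalty or restriction that involves only the pair coefficients. This includes ridge and lasso penalties on them, as well as data-dependent selection of pairs.

Dropping the rank assumption, which the odd–even approach also permits, matters at practical budgets. Under pairing, full column rank requires at least $d(d-1)$ samples (Remark A.1). Fumagalli et al. (2026a) report matching errors for the two estimators below this threshold, for example at $d=101$ with $6188$ samples.

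**Higher-Order Extensions.** The following result is due to Fumagalli et al. (2026b, Corollary 3.3). We state it for partial frontiers and possibly non-unique solutions.

**Theorem 5.2 (Odd Orders).** *Let the sample be paired, let $k<d$ be odd, and let $\mathcal I_{\le k}\subseteq\mathcal I\subseteq\mathcal I_{\le k+1}$. Then the solutions of $k$-PolySHAP and the solutions of PolySHAP with frontier $\mathcal I$ have the same set of outputs.*

Our proof in Appendix A.3 borrows their idea of taking an odd part. We apply it to a single function, the difference of the two fits, so no decoupling theorem is needed.

## 6 Conclusion & Future Work

With the interactions frozen, the two central theorems on PolySHAP become short calculations. Consistency follows from linearity of the Shapley value (Theorem 4.1). The equivalence under paired sampling holds because two objectives differ by a constant (Theorem 5.1).

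The second calculation relies on exactly equal weights within each pair (Remark A.2). Future work could bound the gap between the estimators when only part of the sample is paired.

## A Proofs

### A.1 PolySHAP Recovers the Shapley Values

*Proof of Theorem 4.1.* Freeze the interactions of a solution $\boldsymbol a$. The remaining problem is KernelSHAP, with $w=\mu$, for the game $\nu':=\nu-\sum_{T\in\mathcal I}a_Tu_T$. By (F2) and then (F1),

$$
a_i=\phi_i^{\mathrm{SV}}[\nu']=\phi_i^{\mathrm{SV}}[\nu]-\sum_{T\in\mathcal I:\,i\in T}\frac{a_T}{|T|}.
$$

Comparing with (1) gives $\phi_i=\phi_i^{\mathrm{SV}}[\nu]$. ∎

### A.2 Paired KernelSHAP Equals Paired 2-PolySHAP

*Proof of Theorem 5.1.* Let $\boldsymbol\phi$ be the output of $\boldsymbol a$. By (1), the sum $\phi(S)$ counts $a_T$ fully if both members of $T$ lie in $S$, and by half if exactly one does. Hence

$$
g_{\boldsymbol a}(S)=\phi(S)-c(S),\qquad\text{where}\quad c(S):=\frac12\sum_{T\in\mathcal I:\,|T\cap S|=1}a_T=c(\bar S). \tag{3}
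$$

The cut $c$ is fixed by the frozen coefficients. Since $c(D)=0$, the vector $\boldsymbol a$ is feasible exactly when $\boldsymbol\phi$ is efficient. Since $\boldsymbol\phi$ is a fixed translate of $(a_1,\dots,a_d)$, the frozen problem ranges over all efficient $\boldsymbol\phi$.

Let $r(S):=\nu(S)-\phi(S)$, so that $g_{\boldsymbol a}$ has residual $r+c$. Efficiency gives $r(S)+r(\bar S)=\nu(S)+\nu(\bar S)-\nu(D)$, and therefore

$$
\begin{aligned}
&\big(r(S)+c(S)\big)^2+\big(r(\bar S)+c(\bar S)\big)^2\\
&\qquad=r(S)^2+r(\bar S)^2+\underbrace{2c(S)\big(\nu(S)+\nu(\bar S)-\nu(D)+c(S)\big)}_{\text{independent of }\boldsymbol\phi}.
\end{aligned} \tag{4}
$$

Multiply by $w(S)=w(\bar S)$ and sum over the pairs $\{S,\bar S\}$ to obtain

$$
L(g_{\boldsymbol a})=L(\phi)+\text{constant}.
$$

So $\boldsymbol a$ solves the frozen problem if and only if $\boldsymbol\phi$ solves KernelSHAP.

A 2-PolySHAP solution solves its own frozen problem, which gives the second claim. Finally, full column rank makes both least squares solutions unique, as KernelSHAP uses a subset of the columns. ∎

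**Remark A.1 (Rank).** Consider the $\binom d2$ linear equations' worth of freedom in the pair coefficients of (3). With fewer than $\binom d2$ sampled pairs, some nonzero choice of $(a_T)_{|T|=2}$ makes $c$ vanish on the whole sample, because each sampled pair imposes only one linear condition. Choosing the singleton coefficients so that $\boldsymbol\phi=\mathbf 0$ then gives a nonzero null vector of the design matrix. Full column rank thus requires at least $d(d-1)$ samples.

**Remark A.2 (Equal weights are necessary).** Let $d=3$ and $\nu=u_{\{1,2\}}$. Give weight $2$ to $\{1\}$ and weight $1$ to the other five nonempty proper subsets. Then 2-PolySHAP fits $\nu$ exactly and outputs $(\frac12,\frac12,0)$. The KernelSHAP loss at $(\frac12-\varepsilon,\frac12+\varepsilon,0)$ is $3(\frac12-\varepsilon)^2+2(\frac12+\varepsilon)^2$, which is not minimized at $\varepsilon=0$.

### A.3 Orders $k$ and $k+1$ Agree for Odd $k$

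*Proof of Theorem 5.2.* Let $q$ and $g$ be optimal surrogates for the frontiers $\mathcal I_{\le k}$ and $\mathcal I$. Put

$$
h:=g-q,\qquad t(S):=h(S)-h(\bar S).
$$

Both $h$ and $t$ vanish at $\emptyset$ and $D$. Complementing $S$ replaces each indicator $z_j=\mathbb 1[j\in S]$ by $1-z_j$. As $k+1$ is even, this leaves the coefficients of degree $k+1$ unchanged, so $t$ has degree at most $k$.

Adding a multiple of $t$ therefore keeps both $q$ and $g$ feasible for their frontiers. By optimality, $\sum_Sw(S)(\nu-q)(S)\,t(S)$ and $\sum_Sw(S)(\nu-g)(S)\,t(S)$ are both zero. Subtracting and grouping into pairs, with $t(\bar S)=-t(S)$, gives

$$
0=\sum_{S\subseteq D}w(S)\,h(S)\,t(S)=\sum_{\{S,\bar S\}}w(S)\,t(S)^2 .
$$

So $t$ vanishes wherever $w>0$. Consequently $q+t/2$ is also optimal for $\mathcal I_{\le k}$, and $g-t/2$ is also optimal for $\mathcal I$.

Substituting $S\mapsto D\setminus(S\cup\{i\})$ in (2) shows that the game $S\mapsto h(\bar S)$ has Shapley values $-\boldsymbol\phi^{\mathrm{SV}}[h]$. Hence $\boldsymbol\phi^{\mathrm{SV}}[t/2]=\boldsymbol\phi^{\mathrm{SV}}[g]-\boldsymbol\phi^{\mathrm{SV}}[q]$. By (F1), $q+t/2$ has the same output as $g$, and $g-t/2$ has the same output as $q$. Since $q$ and $g$ were arbitrary optimal surrogates, the two sets of outputs coincide. ∎
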